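# Local Finite-Time Stability of Hybrid Systems with Unstable Modes under a Dwell Time: A Short Proof and a Corrected Global Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Panagou gave multiple-Lyapunov-function conditions for finite-time stability of hybrid systems in which a finite-time stable mode is active for a sufficient cumulative time. We give a short proof of the stability and local finite-time stability assertions of their theorem. We read their bounds on the Lyapunov functions as holding up to every time, which is automatic when they are imposed under arbitrary switching, and we read their dwell time as independent of the initial state. Examples show that the theorem fails without either reading. The proof uses only the first activation of the finite-time stable mode. The global assertion cannot be proved as printed, because a planar system violates it. We prove it under a bound on the net growth of the Lyapunov function between activations, with an explicit enlargement of the required time.

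**Index Terms.** Finite-Time Stability; Hybrid Systems; Multiple Lyapunov Functions; Dwell Time.

## I. Introduction

A hybrid system combines continuous flows with discrete jumps, and some of these may drive the state away from an equilibrium. This paper concerns a theorem of Garg and Panagou [1, Theorem 2], according to which a single finite-time stable mode can nevertheless bring the state to the equilibrium in finite time.

### A. Stability of switched and hybrid systems

The books [4] and [5] cover switched and hybrid systems, respectively. Branicky [6] analyzes stability with one Lyapunov function per mode. Zhao and Hill [7] allow these functions to increase, provided that the accumulated increase is bounded in terms of the initial state. The conditions of [1] are of this type.

### B. Related work on FTS

Bhat and Bernstein [8] derive finite-time stability (FTS) from the inequality $\dot V\le -cV^\beta$ by differentiating $V^{1-\beta}$, and we use their computation. Li and Sanfelice [9] treat hybrid systems with a common Lyapunov function. Zhang, Li and Cao [10] give dwell-time criteria for impulsive switched systems. Labbadi, Polyakov and Efimov [11, Theorem 8] obtain local FTS from a minimum dwell time when every mode is homogeneous and FTS. Their result is the closest precedent we know for the local role that the dwell time plays here.

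The proof in [1] telescopes $V^{1-\beta}$ over all activations of the FTS mode. It then sorts the gaps between activations by sign, applies a lemma on fractional powers, and counts the activations. The companion paper [2] follows the same route, with an added hypothesis on the gaps. Our condition (vi) is a weaker form of that hypothesis. We have not been able to compare the later journal article [3], and none of our criticisms refers to it.

### C. Contributions

**A short proof of the local theorem.** Suppose that the bounds of [1] hold up to every time and that the dwell time is a fixed constant. Near the origin, the FTS mode then needs less than one dwell time to finish, so its first activation suffices. No summation over activations and no auxiliary lemma is required.

**A counterexample to the global assertion.** As printed, the global assertion is false, even for a system without jumps that is stable under arbitrary switching. We therefore do not prove the theorem verbatim.

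**A corrected global assertion.** If the net growth between activations is also bounded, global FTS holds for an explicit choice of the function $\alpha_0$, which the statement in [1] leaves unspecified. The proof adds up the losses of $V$ during activations, in place of the gains of $V^{1-\beta}$ between them.

### D. Organization

Section II states and proves the main result. Section III specializes it to switched systems. Section IV gives the counterexamples, and Section V concludes.

## II. FTS of Hybrid Systems

### A. Preliminaries

A function $\alpha:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal{GK}$ if it is strictly increasing and $\alpha(0)=\lim_{r\downarrow0}\alpha(r)=0$. It is of class $\mathcal{GK}_\infty$ if it is also unbounded. Consider

$$
\dot x=f_{\sigma_f}(x),\quad x\in C,\qquad\qquad x(t^+)=g_{\sigma_g}(x(t)),\quad x\in D, \tag{1}
$$

with $x(t_0)=x_0\in\mathbb R^n$. The signal $\sigma_f$ selects one of $N_f$ modes, and $\sigma_g$ selects one of finitely many jump maps. At a jump, $x(t)$ denotes the state before it and $x(t^+)$ the state after it.

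Mode $i^k$ is active on $[t_k,t_{k+1})$, where $t_{k+1}=\infty$ if there is no further switch. The set of jump times at which mode $i$ is active is $J_i$.

Fix a mode $F$. The longest jump-free subinterval of its $k$-th activation is called the $k$-th *window*. It has endpoints $s_k<e_k$ and length $\tau_k=e_k-s_k$. The following assumptions are those of [1], and the first two are in force throughout.

**Assumption 1.** The $f_i$ are continuous, and each $f_i$ and $g_j$ vanishes exactly at the origin.

**Assumption 2.** Solutions are defined on $[t_0,\infty)$ and have finitely many switches and jumps in every bounded interval.

**Assumption 3.** There is a constant $t_d>0$, independent of $k$ and $x_0$, such that $\tau_k\ge t_d$ for every window.

Stability notions refer to the solutions generated by the switching signals under consideration, which may depend on $x_0$.

- The origin is *Lyapunov stable* (LS) if $\sup_t\|x(t)\|\to0$ as $x_0\to0$, uniformly over these solutions.
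- It is *FTS* if it is LS and every such solution starting near the origin reaches the origin in finite time.
- It is *globally FTS* if this holds for all $x_0\in\mathbb R^n$.

As in the proof in [1], a *Lyapunov function* is continuous and positive definite, and its sublevel sets are bounded at small levels. For Lyapunov functions $V_1,\dots,V_{N_f}$, compactness gives

$$
\mu(\varepsilon):=\min_i\ \inf_{\|y\|\ge\varepsilon}V_i(y)>0\qquad\text{for all }\varepsilon>0 .
$$

### B. Main result

The conditions of [1, Theorem 2] are listed below. Here $\alpha_0,\dots,\alpha_3\in\mathcal{GK}$, and a comparison function written without an argument is evaluated at $\|x_0\|$.

**(i)** For all $p$, $\displaystyle\sum_{k=0}^{p}\big(V_{i^{k+1}}(x(t_{k+1}))-V_{i^k}(x(t_{k+1}))\big)\le\alpha_1$.

**(ii)** For all $p$, $\displaystyle\sum_{k=0}^{p}\big(V_{i^k}(x(t_{k+1}))-V_{i^k}(x(t_k))\big)\le\alpha_2$.

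**(iii)** For all $i$, $\displaystyle\sum_{t\in J_i}\big(V_i(x(t^+))-V_i(x(t))\big)\le\alpha_3$.

**(iv)** Mode $F$ is FTS, and $\dot V_F\le-cV_F^\beta$ while it flows, where $c>0$ and $0<\beta<1$. The derivative may be an upper right Dini derivative.

**(v)** With $\bar\alpha=\alpha_1+\alpha_2+N_f\alpha_3$,

$$
\sum_k\tau_k\ \ge\ \gamma:=\frac{(\alpha_0+\bar\alpha)^{1-\beta}+\bar\alpha^{1-\beta}}{c(1-\beta)} .
$$

Condition (v) is printed with equality in [1]. The inequality includes that case, and is needed because $\gamma<t_d$ near the origin.

The theorem in [1] makes three assertions:

1. Conditions (i)–(iii) give LS.
2. Conditions (i)–(v) give FTS.
3. FTS is global if the conditions hold globally, the $V_i$ are radially unbounded, and $\alpha_1,\alpha_2,\alpha_3\in\mathcal{GK}_\infty$.

We say that the conditions hold *with stopped sums* if the sums may be cut off at any time $t$. In (ii), the last endpoint $t_{p+1}$ is then replaced by $t\in[t_p,t_{p+1})$. In (iii), only the jumps before $t$ are kept.

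**Remark 1.** Stopping adds no hypothesis if $N_f\ge2$ and (i)–(iii) are imposed for all switching signals, which is how [1, Remark 3] interprets them. To stop (ii), follow the given signal up to time $t$ and then switch. To stop (iii) for mode $i$, use another mode from time $t$ onward. If the sums are checked only at the switching times of the given signals, stability can fail (Example 2).

We use the notation

$$
q=\frac1{1-\beta},\qquad \kappa=c(1-\beta),\qquad v_d=(\kappa t_d)^q,
$$

$$
\alpha_0^*(r)=\max_{i,\ \|y\|\le r}V_i(y),\qquad \nu=\alpha_0^*+\bar\alpha .
$$

The proof in [1] takes $\alpha_0=\alpha_0^*$. Note that $\nu(r)\to0$ as $r\to0$.

Let $a_k=V_F(x(s_k^+))$ and $b_k=V_F(x(e_k))$ be the values of $V_F$ at the two ends of the $k$-th window. The global statement, and only that statement, uses one more condition.

**(vi)** Whenever there are at least $m$ windows, $\displaystyle\sum_{k=1}^{m-1}(a_{k+1}-b_k)\le\bar\alpha$.

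**Theorem 1.** *Let Lyapunov functions $V_i$ satisfy (i)–(iii), with stopped sums, for all $x_0$ near the origin.*

*(a) The origin of (1) is LS.*

*(b) If Assumption 3, (iv) and (v) also hold, with any $\alpha_0\in\mathcal{GK}$, then the origin is FTS.*

*(c) If all these conditions and (vi) hold for every $x_0\in\mathbb R^n$, and the function $\alpha_0\in\mathcal{GK}$ in (v) is*

$$
\alpha_0=v_d^{\,1-q}(\nu+\bar\alpha)^q,
$$

*then the origin is globally FTS.*

*Proof.* (a) Let $t\in[t_p,t_{p+1})$. The difference $V_{i^p}(x(t))-V_{i^0}(x_0)$ telescopes into the sum (i) over the switches $t_1,\dots,t_p$ plus the sum (ii) stopped at $t$. (If jumps are left out of (ii), as in the proof in [1], add the $N_f$ stopped sums (iii).) Hence

$$
V_{i^p}(x(t))\le\nu , \tag{2}
$$

and the same bound holds at $x(t^+)$ by taking right limits. For small $x_0$ we have $\nu<\mu(\varepsilon)$, so $\|x(t)\|<\varepsilon$ for all $t$.

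(b) Suppose that $x$ has no zero in the $k$-th window, its right endpoint included. By (iv), $V_F^{1/q}$ decreases there at rate at least $\kappa$. So the window is bounded, and

$$
a_k^{1/q}\ \ge\ b_k^{1/q}+\kappa\tau_k,\qquad b_k>0 . \tag{3}
$$

With (2), this gives $(\kappa\tau_k)^q<a_k\le\nu$.

Now take $x_0\ne0$ so small that $\nu\le v_d$. A first window exists by (v), and $(\kappa\tau_1)^q\ge v_d\ge\nu$ by Assumption 3. Therefore $x$ reaches the origin in that window.

(c) Suppose that $x$ has no zero in the first $m$ windows. For $u,w\ge0$,

$$
(u+w)^q=u(u+w)^{q-1}+w(u+w)^{q-1}\ge u^q+w^q ,
$$

so (3) gives $a_k-b_k\ge(\kappa\tau_k)^q$. Summing, and using (2) and (vi),

$$
\sum_{k=1}^m(\kappa\tau_k)^q\ \le\ a_1+\sum_{k=1}^{m-1}(a_{k+1}-b_k)-b_m\ <\ \nu+\bar\alpha . \tag{4}
$$

Since $\tau_k\ge t_d$, we have $(\kappa\tau_k)^q\ge v_d\tau_k/t_d$. Thus

$$
\sum_{k=1}^m\tau_k<\frac{t_d(\nu+\bar\alpha)}{v_d}=\frac{\alpha_0^{1/q}}{\kappa}\le\gamma .
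$$

By (v) and Assumption 3, some finite number of windows has total length at least $\gamma$. Hence $x$ reaches the origin in one of them. ∎

The same estimates give two further results. The first does not need a dwell time.

**Corollary 1.** *Let (i)–(iv) hold with stopped sums along a solution, and take $\alpha_0=\alpha_0^*$ in the formula for $\gamma$. The solution reaches the origin in finite time if either*

1. *some window has $\tau_k\ge\nu^{1/q}/\kappa$, which is the case if $\tau_k\ge\gamma$; or*
2. *(vi) holds and $\big(\sum_{k\le m}\tau_k^q\big)^{1/q}\ge\gamma$ for some $m$.*

*Proof.* The first condition contradicts $(\kappa\tau_k)^q<\nu$. The second contradicts (4), because $(\kappa\gamma)^q=(\nu^{1/q}+\bar\alpha^{1/q})^q\ge\nu+\bar\alpha$. Neither estimate used Assumption 3. ∎

**Corollary 2.** *Suppose that the origin is LS, that Assumption 3 and (iv) hold, and that every solution starting near the origin activates $F$ at least once. Then the origin is FTS.*

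*Proof.* By LS and continuity of $V_F$, we have $a_1\le v_d$ for small $x_0$. Then (3) is impossible for $k=1$. ∎

### C. Discussion on the main result

**Comparison with the earlier proof.** The telescoping in (a) is that of [1], carried to an arbitrary time. Part (b) replaces the rest of the local argument by an estimate on one window. The scalar inequality in (c) is equivalent to the one behind [1, Lemma 1], but here it is applied to the losses inside the windows.

**Where the earlier proof breaks.** Let $z_k=\max\{a_{k+1}-b_k,0\}$. The argument in [1] uses

$$
\sum_k z_k\le\bar\alpha\qquad\text{and}\qquad\sum_k z_k^{1-\beta}\le\Big(\sum_k z_k\Big)^{1-\beta}.
$$

The first inequality does not follow from the signed sums (i)–(iii). The second is false as soon as two of the $z_k$ are positive. Condition (vi) takes the place of the first, and (4) avoids the second. Corollary 1 shows that, under (vi), the original $\gamma$ is valid if the window lengths are combined in the $\ell^q$ norm.

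**When (vi) is automatic.** Suppose that (i)–(iii) count only increases, so that each summand is replaced by its positive part. A gap $a_{k+1}-b_k$ is made up of switches, complete activations of other modes, jumps, and flow in mode $F$. The last contribution is nonpositive, and different gaps involve different summands. The gaps therefore add up to at most $\bar\alpha$, which is (vi). Under this reading, with stopped sums and the $\alpha_0$ of part (c), all three assertions of [1] hold.

**Remaining at the origin.** As in [1], FTS requires only that the origin be reached. The solution also stays there if (i)–(iii) apply to its tail, as they do under arbitrary switching. This follows from (2), since $\nu(0)=0$.

## III. FTS of Switched Systems

When $D=\emptyset$, every activation of $F$ is a window and (iii) is empty. The proof above does not need $\alpha_3$ to be positive, which gives the following counterpart of [1, Corollary 2].

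**Corollary 3.** *For $\dot x=f_\sigma(x)$, Theorem 1 holds with (iii) deleted, $\bar\alpha=\alpha_1+\alpha_2$, and $\tau_k$ equal to the length of the $k$-th activation of $F$.*

## IV. Examples

All three examples are switched systems on $\mathbb R^2=\mathbb C$. Write $r=|z|$, take $V_i=r^2$ for every $i$, and let $F=1$ with

$$
f_1(z)=-2z/|z|^{1/2},\qquad f_1(0)=0 .
$$

In this mode $\sqrt r$ decreases at unit rate until it vanishes, and $\dot V_1=-4V_1^{3/4}$. So (iv) holds globally, with $\kappa=1$ and $q=4$. The sums in (i) and (iii) are zero, and the sum in (ii) stopped at $t$ equals $r(t)^2-r(t_0)^2$. From initial states for which no signal is specified, use mode 1 forever.

### A. Example 1: The global assertion fails as printed

Let

$$
f_2(z)=\big((r-1)(16-r)+\mathrm i\big)z .
$$

This field vanishes only at the origin, and it gives $\dot r=r(r-1)(16-r)$.

Under any signal, $r$ can increase only while $1<r<16$, so $r(t)\le16\,r(t_0)$. Hence (i)–(iii) hold globally, with stopped sums and for every signal, with

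$$
\alpha_1(r)=\alpha_3(r)=r^2,\qquad\alpha_2(r)=256r^2 .
$$

These functions are of class $\mathcal{GK}_\infty$, and the $V_i$ are radially unbounded.

Let $t_d=1$ and choose any $\alpha_0\in\mathcal{GK}$. Since $\gamma(9)>1$, we may set $M=\lfloor\gamma(9)\rfloor$ and $\tau=\gamma(9)/M\in[1,2)$. Starting from $r=9$, switch as follows.

1. Run mode 1 for time $\tau$, which leaves $r=(3-\tau)^2\in(1,4]$.
2. Run mode 2 until $r=9$ again, which takes finite time.
3. Repeat until $M$ windows have occurred, and then remain in mode 2.

Assumptions 1–3 hold, and (v) holds with equality along this solution. Yet $r(t)>1$ for all $t$. So the origin is not globally FTS with respect to these signals, whatever $\alpha_0$ is chosen.

The example also shows that adding (vi) is not enough if one keeps $\alpha_0=\alpha_0^*=r^2$. In that case $\gamma(9)\le6\cdot260^{1/4}<25$, so there are at most 23 gaps, each smaller than 81. Their sum is below $\bar\alpha(9)=259\cdot81$, so (vi) holds. Thus part (c) needs both the extra condition and an enlarged $\alpha_0$.

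### B. Example 2: The sums must be stopped

Let $f_2(z)=z^2$ and $t_0=0$. From $z_0=1/(L+\mathrm i)$ with $L>0$, use mode 2 on $[0,2L)$ and mode 1 afterwards. On the first interval,

$$
z(t)=\frac1{L-t+\mathrm i}.
$$

Since $|z(2L)|=|z_0|$, the sum (ii) vanishes at the only switching time. Assumptions 1–3 and the unstopped conditions (i)–(v) therefore hold. However, $|z(L)|=1$ while $z_0\to0$ as $L\to\infty$. The origin is not LS with respect to these signals.

### C. Example 3: The dwell time must not depend on the initial state

Let $f_2(z)=z$ and $f_3(z)=-z$. Given $r_0=|z_0|>0$, split $\gamma(r_0)$ into finitely many equal windows, each shorter than $\sqrt{r_0}$. Between windows, use mode 2 to return to $r=r_0$. After the last window, remain in mode 3.

Then $0<r(t)\le r_0$ for all $t$. Conditions (i)–(v) hold with stopped sums, and each solution has its own positive dwell time. Still, no solution with $z_0\ne0$ reaches the origin.

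## V. Conclusions and Future Work

With stopped sums and a fixed dwell time, the local assertions of [1, Theorem 2] follow from one telescoping sum and one activation of the FTS mode. The global assertion is false as printed. It becomes true when the net growth between windows is bounded and the required time is enlarged as in Theorem 1(c). It remains to examine how this correction affects the switching-law and output-feedback designs of [1].
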